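# FROM IDENTIFIABILITY TO SAMPLE COMPLEXITY WHEN THE CHANNEL MUST BE LEARNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An average of a discrete hidden variable is identifiable when some weighting of the observed symbols is unbiased for it. The weights depend on the observation channel, which usually has to be learned. We determine what this costs, with no assumption on the rank, support or singular values of the channel. Suppose there are $d$ hidden states, none much likelier than $1/d$, and a comparable number of symbols. Suppose also that unbiased weights of size at most $B$ exist. With $n$ observations and $m$ calibration draws per state, the minimax mean squared error has order

$$\min\Big\{1,\ \frac{B^2}{n}+\frac{B^2}{m\,\min\{m,\ \log d,\ \log(e+n/m)\}}\Big\}$$

for all $n$ and $m$. On very large alphabets, accuracy $\varepsilon$ therefore takes $B/\varepsilon$ draws per state, whereas the usual plug-in bound asks for $(B/\varepsilon)^2$. With any number $K$ of symbols, the total calibration budget at high accuracy is $\sqrt{dK}(B/\varepsilon)^2$ up to logarithms. The estimator makes one pass through the data. It runs a stochastic saddle-point iteration with steps so large that the noise can grow exponentially, and uses a fading cubic damping to keep that noise out of the answer.

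## 1 INTRODUCTION

A hidden variable $Z$ has law $p$ on $d$ states. We observe it through a channel $A$ with $K$ output symbols, so the data have law $q=Ap$. We want an average $\theta=\langle v,p\rangle$.

Anonymous (2026) treats this problem for a known channel. The target is identifiable exactly when $A^\top a=v$ has a solution, and it can then be estimated at rate $1/n$. That paper also shows that estimating each column of $A$ from $m$ draws adds a term $C_{\rm cal}/m$. This expansion is for one fixed channel of full column rank, as $m\to\infty$. Estimated channels of deficient rank, unknown supports and growing alphabets are left open.

These cases matter. Deficient rank is what makes identifiability a question at all, and an unknown support amounts to an unknown decoder. Three questions follow.

1. **Is identifiability enough?** Can a target with bounded weights be estimated uniformly over all channels that admit such weights?
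2. **How much data?** What is the exact rate, and how far can observations substitute for calibration?
3. **Must the channel be learned?** It has about $dK$ parameters. How many calibration draws does one average need?

**Contributions.**

1. *An estimator for every channel* (Section 4.1). It inverts nothing, estimates no rank and runs in linear time. It tolerates targets that are only approximately identifiable.
2. *The minimax rate* (Section 4.2). When $K\asymp d$, our upper and lower bounds match up to constants, jointly in $n,m,d,B$.
3. *Unequal alphabets* (Section 5). Past an explicit sample size, we determine the risk for all $d$ and $K$ up to a logarithmic factor.

## 2 THE MODEL: A HIDDEN VARIABLE SEEN THROUGH A CALIBRATED CHANNEL

**Objects.** The channel $A$ is an unknown $K\times d$ matrix whose columns are probability vectors. The target vector $v$ is known. The *main sample* consists of $n$ independent draws from $q=Ap$, with empirical law $\hat q_n$. The independent *calibration sample* consists of $m$ independent draws from each column of $A$. Put
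$$N:=md,\qquad d_0:=\min(d,K).$$
We assume $p_j\le L/d$ for all $j$, where $L\ge2$ is fixed. Thus no state is more than $L$ times as frequent in the population as in the calibration sample.

**Running example.** Group the states in pairs. A label reveals the pair $k$, and a sign has mean $\sigma_k$ or $-\sigma_k$ according to the member. To recover the prevalence of first members, one divides each observed sign by the unknown $\sigma_k$. This channel is a list of coins that can be studied separately. A general channel has no such decomposition, and its weak directions are themselves unknown.

**Classical instances.** The model covers prevalence estimation with a validated diagnostic test (Rogan & Gladen, 1978) and label shift with an estimated confusion matrix (Lipton et al., 2018).

## 3 WHAT IS RECOVERABLE

A finite-sample theory needs a quantitative form of the test $v\in{\rm col}(A^\top)$. Define
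$$B(A,v):=\inf\{\|a\|_\infty:A^\top a=v\}.$$
This number is finite exactly when $v$ is identifiable. An analyst who knows $A$ attains risk at most $B(A,v)^2/n$ with the weighted count $\langle a,\hat q_n\rangle$. A bound on $B(A,v)$ allows $A$ to have zero and arbitrarily small singular values, and allows $p$ to be unidentified.

Our object is the minimax risk
$$R:=\sup_{\|v\|_\infty\le1}\ \inf_{\hat\theta}\ \sup_{A:\,B(A,v)\le B}\ \sup_{p:\,\max_jp_j\le L/d}\ \mathbb E(\hat\theta-\langle v,p\rangle)^2 .$$
Throughout, $d,K\ge5$ and $B\ge4$.

Table 1: What is borrowed and what is new.

| Earlier work | This paper |
|---|---|
| Calibration expansion at a fixed full-rank channel (Anonymous, 2026) | Minimax rate over all ranks, supports and sample sizes (Theorem 2) |
| Rates $1/m$ and $1/\sqrt{m\log d}$ for a population of separate coins (Tian et al., 2017; Vinayak et al., 2019) | The same accuracy for an inverse problem with an arbitrary unknown matrix (Theorems 1 and 2) |
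| Sample trade-off for testing with two states (Gerber & Polyanskiy, 2024) | Estimation with any number of states (Theorem 3) |
| Reflected gradient step and its energy (Malitsky, 2015; Malitsky & Tam, 2020) | Fading cubic damping and control of the amplified noise (Appendix A) |

## 4 HOW MUCH DATA: COMPARABLE ALPHABETS

### 4.1 The estimator

The construction applies to all $d$ and $K$. We describe it for $B=1$. In general, run it on $v/B$ and multiply the result by $B$.

Choose a horizon $T$ with
$$1\le T\le \frac{N}{24(d+K)},\tag{1}$$
and set
$$h:=\lceil K/d\rceil,\qquad M:=\lfloor m/(6h)\rfloor,\qquad \eta:=T/M,\qquad \Lambda:=12T^2\sqrt{dK}/N .$$
Let $\gamma_1,\dots,\gamma_M$ be proportional to $e^{-2\beta\Lambda k/M}$ and sum to $d_0$. Here $\beta$ is an absolute constant fixed in Appendix A.

The iterates are pairs $z=(a,w)\in\mathbb R^K\times\mathbb R^d$. Each step uses two fresh empirical channels $\hat A$ and $\tilde A$, each built from $h$ draws per column. With $\tilde q:=\tilde A\mathbf 1/d$, define
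$$\hat J(a,w):=\Big(\Big(\frac{(\hat Aw)_y/d}{1/K+\tilde q_y}\Big)_y,\ -\hat A^\top a\Big).$$
Write $\hat J_k$ for the copy used at step $k$. Let $\pi$ equal $1/K$ on symbol coordinates and $1/d$ on state coordinates. Start from $z_{-1}=z_0=0$. For $0\le k<M$, put $\bar z_k:=2z_k-z_{k-1}$ and solve
$$z_{k+1}+\gamma_{k+1}\,\pi\, z_{k+1}^3=z_k+\eta\big(\hat J_k\bar z_k+(0,v)\big).\tag{2}$$
Products and powers are coordinatewise, so each coordinate is the unique real root of an increasing cubic. The learned weights are
$$\hat a:=\frac1M\sum_{k<M}\bar a_k .$$
Run this three times on disjoint calibration data, and let $\hat\theta$ be the median of the three counts $\langle\hat a,\hat q_n\rangle$. The cost is $O(N+n)$ arithmetic operations and scalar cubic solves.

**Theorem 1 (Risk for every channel).** *Assume (1). Suppose some $a^*$ satisfies $\|a^*\|_\infty\le B$ and $\|A^\top a^*-v\|_2/\sqrt d\le B/T$. Put $\omega:=\Lambda e^{\beta\Lambda}/\sqrt{d_0}$. Then, for an absolute constant $C$,*
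$$\mathbb E(\hat\theta-\theta)^2\le CL^2B^2\Big[\frac{1+\omega}{T^2}+\frac{1+\sqrt K\,\omega}{n}\Big].$$

### 4.2 The rate theorem

**Theorem 2 (Minimax rate).** *Let $d/L\le K\le Ld$ and $\ell:=\min\{m,\log d,\log(e+n/m)\}$. For all $n,m\ge1$,*
$$R\asymp\min\Big\{1,\ \frac{B^2}{n}+\frac{B^2}{m\ell}\Big\},$$
*with constants depending only on $L$. The lower bound holds already for prevalences $v\in\{0,1\}^d$ and priors with $1/(2d)\le p_j\le3/(2d)$.*

In words, root mean squared error $\varepsilon$ (below a small constant) is attainable exactly when, up to constants,
$$n\gtrsim\frac{B^2}{\varepsilon^2},\qquad m\gtrsim\frac B\varepsilon+\frac{B^2}{\varepsilon^2\log d},\qquad m\log\Big(e+\frac nm\Big)\gtrsim\frac{B^2}{\varepsilon^2}.$$

The upper bound (Appendix A) has three ingredients.

First, without noise or damping, (2) rotates around $(a^*,0)$. Its time average satisfies $A^\top a=v$ up to an error of order $1/T$.

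Second, sampling noise can grow like $e^{c\Lambda}$. We nevertheless take $\Lambda$ as large as $\log d$. The answer depends on one direction of the iterate, and noise spread over many directions contributes little to it. A fourth-moment bound shows that no fixed contraction can concentrate the noise generated by a well-spread iterate.

Third, the iterate itself can concentrate on a few coordinates, and then it generates concentrated noise. The cubic term limits this. It has to fade faster than the noise grows, or it would turn noise into bias.

### 4.3 What the rate adds

**The fixed-channel price is far below the minimax price.** For an invertible channel, the first-order calibration term of Anonymous (2026) is at most $B^2\|p\|_2^2/m\le LB^2/(md)$. The corresponding term in Theorem 2 is larger by a factor of order at least $d/\log d$.

**The plug-in bound is not optimal.** Suppose one minimizes $\|\hat A^\top a-v\|_1$ over $\|a\|_\infty\le B$, with $\hat A$ built from all calibration data. Hoeffding's inequality and a union bound over $2^{d+K}$ sign vectors give risk $O(B^2/n+B^2(d+K)/N)$. For $K\asymp d$ the second term is $B^2/m$. The optimal term is smaller by the factor $\ell$, and equals $B^2/m^2$ when $d$ and $n$ are exponential in $m$.

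**An unknown decoder costs only a constant.** The channels that force the term $B^2/(m\ell)$ consist of a known label and a four-valued side signal. The estimator matches this bound without knowing any such structure.

## 5 HOW MUCH DATA: UNEQUAL ALPHABETS

Define
$$\Psi_k:=\frac1n+\sqrt{\frac K{nN}}+\frac{\sqrt{dK}}{N(\log d_0)^k}.$$

**Theorem 3 (All alphabets).** *If $N\ge(d+K)^2\log d_0/\sqrt{dK}$, then*
$$c\min\{1,B^2\Psi_{3/2}\}\le R\le C\min\{1,B^2\Psi_0\}.$$
*If also $n\ge N$, then $R\le CB^2\sqrt{dK}/(N\log d_0)$. The constants depend only on $L$.*

For $n\ge N$ the two bounds differ by at most a factor of order $\sqrt{\log d_0}$. As $\varepsilon\to0$, the calibration budget is therefore $\sqrt{dK}(B/\varepsilon)^2$ up to logarithms. The plug-in bound has $d+K$ in place of $\sqrt{dK}$, and learning the columns in total variation has $dK$.

## 6 RELATED WORK

For a known channel, affine estimators are nearly minimax in great generality (Juditsky & Nemirovski, 2009). For an estimated channel, the label-shift bounds of Lipton et al. (2018) and Azizzadenesheli et al. (2019) deteriorate with the smallest singular value. Bennett et al. (2022) and van der Laan et al. (2025) study identified functionals of unidentified solutions to inverse problems, the latter with many cells and few draws per cell. They establish asymptotic normality under source or nuisance-rate conditions. We impose only a bound on the weights.

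With two states and nearly uniform symbols, Gerber & Polyanskiy (2024) obtain the testing conditions $n\gtrsim\varepsilon^{-2}$, $N\gtrsim\sqrt K\varepsilon^{-2}$ and $nN\gtrsim K\varepsilon^{-4}$. The middle term of $\Psi_k$ is their trade-off. The denominator in $\hat J$ is a form of flattening (Diakonikolas & Kane, 2016).

Logarithmic gains over plug-in rules are well known for sums of scalar functions (Cai & Low, 2011; Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). The closest rates are those of Tian et al. (2017) and Vinayak et al. (2019). Our lower bounds use the moment matching of this literature and the hidden signs of Paninski (2008). Unbiased matrix polynomials appear in Kong & Valiant (2018) and Adams et al. (2018), where variance limits the usable degree. Subtracting a linear stochastic convolution before making an energy estimate is a device from stochastic partial differential equations (Da Prato & Debussche, 2003).

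## 7 LIMITATIONS AND CONCLUSION

We assume balanced calibration, $p_j\le L/d$ and a known bound $B$. Constants are not optimized, and we report no experiments. For very unequal alphabets, the exact logarithmic factor and the rate below the threshold of Theorem 3 remain open. For comparable alphabets the worst-case rate is settled: bounded identifying weights suffice at every rank, and $m$ calibration draws per state support the accuracy of $m\ell$ observations through a known channel.

## A PROOF OF THEOREM 1

By scaling, take $B=1$. In this appendix $C$ denotes absolute constants. Put $N_0:=hd$, so that $K\le N_0\le d+K$. Condition (1) gives $M\ge N/(12N_0)$, and hence
$$\eta\le1/2,\qquad \eta^2\sqrt{dK}/N_0\le\Lambda/M.\tag{3}$$

Let $\bar q:=A\mathbf 1/d$. Define deterministic weights by $\rho_j:=1/d$ on states and $1/\rho_y:=\mathbb E[1/(1/K+\tilde q_y)]$ on symbols. With $i$ ranging over all $K+d$ coordinates, write
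$$\langle z,z'\rangle_\rho:=\sum_i\rho_iz_iz'_i,\qquad \|z\|^2:=\langle z,z\rangle_\rho,\qquad \|z\|_\star^4:=\sum_i\pi_i\rho_iz_i^4 .$$
Operator norms refer to $\|\cdot\|$. The estimator does not need to know $\rho$.

**Lemma 4 (Mean operator).** *We have $\max(1/K,\bar q_y)\le\rho_y\le1/K+\bar q_y$. The operator $J:=\mathbb E\hat J$ is skew-adjoint for $\langle\cdot,\cdot\rangle_\rho$, and $\|J\|\le1$.*

*Proof.* The bound $\rho_y\ge1/K$ is immediate, and the upper bound is Jensen's inequality. The count $N_y:=N_0\tilde q_y$ is a sum of independent Bernoulli variables with mean $\mu_y:=N_0\bar q_y$. Since $N_0/K\ge1$,
$$\frac1{N_0\rho_y}\le\mathbb E\frac1{1+N_y}=\int_0^1\mathbb E\,t^{N_y}\,dt\le\int_0^1e^{-\mu_y(1-t)}dt\le\frac1{\mu_y}.$$
This gives $\rho_y\ge\bar q_y$.

Independence of $\hat A$ and $\tilde A$ gives $\langle z',Jz\rangle_\rho=(a'^\top Aw-a^\top Aw')/d$, which is skew. By Cauchy–Schwarz,
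$$|a^\top Aw|/d\le\Big(\sum_y\bar q_ya_y^2\Big)^{1/2}\Big(\sum_jw_j^2/d\Big)^{1/2}\le\|(a,0)\|\,\|(0,w)\|.$$
Hence $|\langle z',Jz\rangle_\rho|\le\|z'\|\|z\|$. □

The next proof uses the following facts about negative association (NA).

- The indicator vector of one categorical draw is NA. NA is preserved by negating a whole family, by unions of independent families, and by taking increasing functions of disjoint subfamilies (Joag-Dev & Proschan, 1983).
- If $(X_i)$ is NA and $(X_i^*)$ are independent with the same marginals, then $\mathbb Ef(\sum X_i)\le\mathbb Ef(\sum X_i^*)$ for every convex $f$ (Shao, 2000, Theorem 1).

**Lemma 5 (Noise cannot be concentrated).** *For every deterministic $z$ and every deterministic operator $V$ with $\|V\|\le1$,*
$$\mathbb E\|V(\hat J-J)z\|_\star^4\le C\frac{dK}{N_0^2}\|z\|_\star^4 .$$

*Proof.* By linearity it suffices to treat $z=(a,0)$, and $z=(0,w)$ with $w\ge0$. Put $\xi:=(\hat J-J)z$ and $s_i:=\rho_i(\mathbb E\xi_i^4)^{1/2}$.

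*Step 1 (single coordinates).* We show that
$$\sum_is_i^2\le C\frac{dK}{N_0^2}\|z\|_\star^4.\tag{4}$$

For $z=(a,0)$, only state coordinates are nonzero. Each is a centered average of $h$ draws, so $\mathbb E\xi_j^4\le48h^{-2}\sum_yA_{yj}a_y^4$. Therefore
$$\sum_js_j^2\le\frac{48d}{N_0^2}\sum_y\bar q_ya_y^4\le\frac{48dK}{N_0^2}\|z\|_\star^4.$$

For $z=(0,w)$, only symbol coordinates are nonzero, and $(\hat Jz)_y=\lambda_yS_y$ with
$$S_y:=h(\hat Aw)_y,\qquad\lambda_y:=(N_0/K+N_y)^{-1}.$$
Put $\nu_y:=N_0/K+\mu_y\ge1$ and $W_y:=h\sum_jA_{yj}w_j^4$. Expanding the fourth moment and applying Hölder's inequality gives
$$\mathbb E(S_y-\mathbb ES_y)^4\le(1+3\mu_y)W_y,\qquad(\mathbb ES_y)^4\le\mu_y^3W_y.$$

Next, $\mathbb E\lambda_y^8\le C\nu_y^{-8}$. If $\mu_y\le N_0/K$, this holds pointwise. Otherwise it follows from $\lambda_y\le1$ and $P(N_y<\mu_y/2)\le e^{-\mu_y/8}$. Also $|\lambda_y-1/\nu_y|=\lambda_y|N_y-\mu_y|/\nu_y$ and $\mathbb E(N_y-\mu_y)^8\le C\nu_y^4$. Cauchy–Schwarz then gives $\mathbb E(\lambda_y-\mathbb E\lambda_y)^4\le C\nu_y^{-6}$.

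The variables $\lambda_y$ and $S_y$ are independent, and
$$\xi_y=\lambda_y(S_y-\mathbb ES_y)+(\lambda_y-\mathbb E\lambda_y)\mathbb ES_y.$$
Hence $\mathbb E\xi_y^4\le CW_y\nu_y^{-3}$. Since $\rho_y\le\nu_y/N_0$ and $\nu_y\ge N_0/K$, we get $s_y^2\le CKW_y/N_0^3$. Finally $\sum_yW_y=N_0d\|z\|_\star^4$, which proves (4).

*Step 2 (linear forms).* For every vector $u$,
$$\mathbb E\Big(\sum_iu_i\sqrt{\rho_i}\,\xi_i\Big)^4\le C\Big(\sum_iu_i^2s_i\Big)^2.\tag{5}$$
For independent centered coordinates this holds with $C=3$, by expansion. That covers $z=(a,0)$.

For $z=(0,w)$ with $w\ge0$, the variable $\lambda_yS_y$ increases with the indicators of symbol $y$ in $\hat A$ and with the negated indicators of $y$ in $\tilde A$. So $(\xi_y)_y$ is NA. Apply Shao's comparison separately to the positive and negative parts of $u$.

*Step 3 (contractions).* Let $(V_{ik})$ be the matrix of $V$ in the orthonormal coordinates $\sqrt{\rho_i}z_i$. The row and column sums of $(V_{ik}^2)$ are at most one. Using $\pi_i\le\rho_i$, then (5), then Cauchy–Schwarz,
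$$\mathbb E\|V\xi\|_\star^4\le C\sum_i\Big(\sum_kV_{ik}^2s_k\Big)^2\le C\sum_{i,k}V_{ik}^2s_k^2\le C\sum_ks_k^2.$$
Now apply (4). □

Put $\xi_k:=(\hat J_k-J)\bar z_k$ and $F_k:=(\mathbb E\|z_k\|_\star^4)^{1/2}$, so that $F_{-1}=F_0=0$. All moments are finite, because the sample space is finite.

**Lemma 6 (Accumulated noise).** *There is an absolute constant $C_1$, independent of $\beta$, such that for all $k\le M$ and all deterministic $V_l$ with $\|V_l\|\le3$,*
$$\Big(\mathbb E\Big\|\eta\sum_{l<k}V_l\xi_l\Big\|_\star^4\Big)^{1/2}\le C_1\frac\Lambda M\sum_{l<k}F_l .$$

*Proof.* The $V_l\xi_l$ are martingale differences. Apply Burkholder's inequality in each coordinate, and then Minkowski's inequality to the square function. This bounds the left side by $C\eta^2\sum_{l<k}(\mathbb E\|V_l\xi_l\|_\star^4)^{1/2}$. By Lemma 5, applied conditionally on the past, each summand is at most $C(\sqrt{dK}/N_0)(F_l+F_{l-1})$. Conclude with (3). □

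We fix $\beta:=6C_1$.

**Lemma 7 (Energy).** *Suppose $x_{k+1}=x_k+\eta J(2x_k-x_{k-1})-f_{k+1}$. Put $\delta_k:=x_k-x_{k-1}$ and*
$$\mathcal E_k:=\|x_k\|^2+2\eta\langle J\delta_k,x_k\rangle_\rho+\tfrac12\|\delta_k\|^2.$$
*Then $\mathcal E_k\ge\frac12\|x_k\|^2$ and $\mathcal E_{k+1}+2\langle f_{k+1},x_{k+1}\rangle_\rho\le\mathcal E_k$.*

*Proof.* The first claim follows from $2\eta\|J\|\le1$. For the second, write $2x_k-x_{k-1}=x_{k+1}-\delta_{k+1}+\delta_k$ and pair the recursion with $2x_{k+1}$. Since $J$ is skew,
$$\mathcal E_{k+1}-\mathcal E_k+2\langle f_{k+1},x_{k+1}\rangle_\rho=2\eta\langle J\delta_k,\delta_{k+1}\rangle_\rho-\tfrac12\|\delta_k\|^2-\tfrac12\|\delta_{k+1}\|^2\le0.\quad□$$

*Proof of Theorem 1.*

*Step 1 (subtracting the noise).* Define $U_{-1}:=0$, $U_0:=I$ and $U_{k+1}:=U_k+\eta J(2U_k-U_{k-1})$. Lemma 7 with $f=0$ gives $\|U_k\|\le\sqrt3$. The process
$$\zeta_k:=\eta\sum_{l<k}U_{k-1-l}\,\xi_l$$
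satisfies $\zeta_{k+1}=\zeta_k+\eta J(2\zeta_k-\zeta_{k-1})+\eta\xi_k$.

Let $z^*:=(a^*,0)$ and $b:=Jz^*+(0,v)=(0,v-A^\top a^*)$. Lemma 4 and the hypotheses give
$$\|z^*\|^2\le2,\qquad\|z^*\|_\star^4\le2/K,\qquad\|b\|\le1/T.$$
By (2), the difference $x_k:=z_k-z^*-\zeta_k$ obeys the recursion of Lemma 7, with $f_k=\gamma_k\pi z_k^3-\eta b$ and $x_{-1}=x_0=-z^*$.

*Step 2 (pathwise bound).* Put
$$X:=\max_{k\le M}\|x_k\|,\qquad\Phi:=\sum_{k=1}^M\gamma_k\|z_k\|_\star^4,\qquad G:=\sum_{k=1}^M\gamma_k\|\zeta_k\|_\star^4.$$
Convexity of the fourth power gives
$$4\langle\pi z_k^3,x_k\rangle_\rho\ge\|z_k\|_\star^4-\|z^*+\zeta_k\|_\star^4\ge\|z_k\|_\star^4-16/K-8\|\zeta_k\|_\star^4.$$
Sum the inequality of Lemma 7, using $\mathcal E_0\le2$, $\sum_k\gamma_k\le K$ and $\eta M\|b\|\le1$. For every $k\le M$,
$$\|x_k\|^2+\sum_{l=1}^k\gamma_l\|z_l\|_\star^4\le20+8G+4X.$$
Since $4X\le X^2/2+8$, it follows that
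$$\max(X^2,\Phi)\le56+16G.\tag{6}$$

*Step 3 (closing the loop).* We have $\sqrt{\gamma_k}=e^{-\beta\Lambda(k-l)/M}\sqrt{\gamma_l}$ and $\frac\Lambda M\sum_{t\ge1}e^{-\beta\Lambda t/M}\le1/\beta$. Lemma 6 and Young's convolution inequality give
$$\mathbb EG\le C_1^2\sum_{k=1}^M\Big(\frac\Lambda M\sum_{1\le l<k}e^{-\beta\Lambda(k-l)/M}\sqrt{\gamma_l}\,F_l\Big)^2\le\frac{C_1^2}{\beta^2}\sum_{l=1}^M\gamma_lF_l^2=\frac{\mathbb E\Phi}{36}.$$
Together with (6), this yields
$$\mathbb E\Phi\le112,\qquad\mathbb EX^2\le112.\tag{7}$$
Every $\gamma_l$ is at least $d_0e^{-2\beta\Lambda}/M$. Cauchy–Schwarz and (7) therefore give $\frac\Lambda M\sum_{l\le M}F_l\le\sqrt{112}\,\omega$. So every sum in Lemma 6 satisfies
$$\Big(\mathbb E\Big\|\eta\sum_{l<k}V_l\xi_l\Big\|_\star^4\Big)^{1/2}\le C\omega.\tag{8}$$

*Step 4 (bias of the learned weights).* Let $\phi$ be zero on symbols and equal to $d\,p_j$ at state $j$. Then $\|\phi\|^2\le L$ and $\|\phi\|_\star^4\le L^4/d$. Sum (2) over $k$ and pair with $\phi$. Since $\langle\phi,z^*\rangle_\rho=0$, the bias $\Delta:=\theta-\langle\hat a,q\rangle$ satisfies
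$$T\Delta=\langle\phi,x_M\rangle_\rho+\sum_{k=1}^M\gamma_k\langle\phi,\pi z_k^3\rangle_\rho+\Big\langle\phi,\ \eta\sum_{l<M}(U_{M-1-l}-I)\xi_l\Big\rangle_\rho.$$

The first term is at most $\sqrt L\,X$ in absolute value. By two uses of Hölder's inequality, the second is at most $\|\phi\|_\star d_0^{1/4}\Phi^{3/4}\le L\Phi^{3/4}$.

For the third, let $\iota$ equal $\sqrt d$ at one state coordinate and zero elsewhere, so that $\|\iota\|=\|\iota\|_\star=1$. Apply (8) to the rank-one operators
$$V_lx:=\big\langle\phi/\|\phi\|,(U_{M-1-l}-I)x\big\rangle_\rho\,\iota.$$
This shows that the third term has second moment at most $CL\omega$. With (7),
$$(\mathbb E|\Delta|^{4/3})^{3/4}\le\Delta_0:=CL(1+\sqrt\omega)/T.$$
The median of three independent copies of $\Delta$ exceeds $t$ in absolute value with probability at most $3(\Delta_0/t)^{8/3}$. Its second moment is therefore at most $10\Delta_0^2$.

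*Step 5 (sampling error).* We have $q_y\le L\bar q_y\le L\rho_y$. By Cauchy–Schwarz, $\sum_y\rho_y\zeta_{k,y}^2\le\sqrt{2K}\|\zeta_k\|_\star^2$. Since $z_k=z^*+x_k+\zeta_k$, bounds (7) and (8) give
$$\mathbb E\sum_yq_ya_{k,y}^2\le CL(1+\sqrt K\,\omega).$$
The same bound holds for $\hat a$, by the triangle inequality. The main sample is independent of $\hat a$, so
$$\mathbb E\langle\hat a,\hat q_n-q\rangle^2\le CL(1+\sqrt K\,\omega)/n.$$
A median moves by at most the largest change in its arguments. Combining Steps 4 and 5 proves the theorem. □

## B UPPER BOUNDS IN THEOREMS 2 AND 3

The estimator $0$ has risk at most $1$. This suffices whenever a horizon chosen below is less than $1$. Otherwise we apply Theorem 1.

*Theorem 2.* Take $T^2=cm\ell$ with $c=c(L)$ small. Since $\ell\le m$, condition (1) holds. Also $\Lambda\le12c\sqrt L\,\ell$, so $\Lambda e^{\beta\Lambda}\le e^{\ell/2}$. Hence $\omega\le\sqrt L$ and $\sqrt K\,\omega\le\sqrt L\,e^{\ell/2}$. Finally, $e^\ell\le e+n/m$ gives
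$$\frac{e^{\ell/2}}n\le e^{-\ell/2}\Big(\frac en+\frac1m\Big)\le\frac en+\frac1{m\ell}.$$

*Theorem 3.* Take $T^{-2}=576\max\{\sqrt{dK}/N,\sqrt{K/(nN)}\}$. The assumption on $N$ gives (1). We have $\Lambda\le1$, so $\omega\le C\Lambda/\sqrt{d_0}$. If $K\le d$, then $\sqrt K\,\omega\le C$. If $K>d$, then
$$\sqrt K\,\omega/n\le CKT^2/(nN)\le C\sqrt{K/(nN)}.$$
In both cases $R\le CB^2\Psi_0$.

For $n\ge N$, take instead $T^2=cN\log d_0/\sqrt{dK}$ with $c$ small. Then (1) holds, $\omega\le1$, and $\sqrt K/n\le\sqrt{dK}/(N\log d_0)$. □

## C LOWER BOUNDS IN THEOREMS 2 AND 3

Auxiliary notation is local to this appendix.

**Lemma 8 (A prior that hides its sign).** *For $r=0$ and for every odd $r\ge1$, there is a law $\mu$ on $\{x:\frac1{4(r+1)}\le|x|\le1\}$ whose odd moments of order at most $2r$ vanish and which satisfies $\mathbb E_\mu[1/x]\ge(r+1)/4$.*

*Proof.* For $r=0$, take the point mass at $1$.

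For odd $r$, let $\mathsf T_k$ denote the Chebyshev polynomials, and put $\varphi(x):=(\mathsf T_r(x)/(rx))^2$. This is an even polynomial of degree $2r-2$. It satisfies $\varphi(0)=1$ and $\varphi(x)\le\min\{1,(rx)^{-2}\}$ on $[-1,1]$.

Give each root $x$ of $\mathsf T_{4r}$ the signed mass $\nu(x):=-\varphi(x)/\mathsf T_{4r}'(x)$. Then $\nu(-x)=-\nu(x)$. For a polynomial $P$ of degree less than $4r$, Lagrange interpolation and $\mathsf T_{4r}(0)=1$ give
$$P(0)=-\sum_x\frac{P(x)}{x\,\mathsf T_{4r}'(x)}.$$
Taking $P=x^{l+1}\varphi$ shows that $\int x^{-1}d\nu=1$, and that $\int x^ld\nu=0$ for $0\le l\le2r$.

The roots are $\pm\sin\frac{(2i-1)\pi}{8r}$ for $1\le i\le2r$. Their moduli are at least $\frac{2i-1}{4r}$, and $|\mathsf T_{4r}'|\ge4r$ at each of them. So the positive part of $\nu$ has mass at most
$$\frac1{4r}\sum_{i\ge1}\min\Big\{1,\frac{16}{(2i-1)^2}\Big\}\le\frac1r.$$
Let $\mu$ be this positive part, normalized. For odd $f$ we have $\int f\,d\nu=2\int f\,d\nu_+$. The required moments therefore vanish, and $\mathbb E_\mu[1/x]\ge r/2\ge(r+1)/4$. □

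**The hard channels.** Fix $r$ as in Lemma 8 and $0<s\le1/2$. Put
$$\tau:=\frac s{4(r+1)},\qquad\delta:=\tfrac12\min(1,B\tau).$$
Form $D$ disjoint blocks. Each block has $4g$ states $(i,\alpha,\alpha')\in[g]\times\{\pm1\}^2$ and $4g'$ symbols $(i',t,S)\in[g']\times\{1,2\}\times\{\pm1\}$. We require $4gD\le d$ and $4g'D<K$. Any remaining states have $v_j=0$ and $p_j=1/d$, and emit a spare symbol of weight zero.

Each block has a parameter $\sigma$ with $\tau\le|\sigma|\le s$, and signs $u_i$ and $u'_{i'}$. A switch $\chi\in\{0,1\}$ is common to all blocks. Write $\kappa:=u_i\alpha'$. A state emits a uniform pair $(i',t)$ in its own block, together with a sign $S$ whose mean is
$$u'_{i'}\big[\sigma\kappa-\chi\tau(\alpha+\delta\kappa)\big]\quad\text{if }t=1,\qquad\frac2B(\alpha+\delta\kappa)\quad\text{if }t=2.$$
Its target value and probability are
$$v:=\frac{1+\alpha}2,\qquad p:=\frac1d\Big[1+\frac\alpha8+\frac\tau{8\sigma}(\kappa-\delta\alpha)\Big]\in\Big[\frac1{2d},\frac3{2d}\Big].$$

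The weights
$$a(i',1,S):=\frac12-\frac\delta\sigma u'_{i'}S,\qquad a(i',2,S):=\frac12+\frac B2\Big(1-\frac{\chi\delta\tau}\sigma\Big)S$$
satisfy $A^\top a=v$ and $\|a\|_\infty\le\frac12+\frac{3B}4\le B$. So every such instance lies in the model.

Within a block, the functions $1,\alpha,\kappa$ are orthonormal under the uniform law. Two consequences follow. First, in the main sample each block has mass $4g/d$, the pair $(i',t)$ is uniform, and $S$ has mean
$$u'_{i'}(1-\chi)\tau/8\quad\text{if }t=1,\qquad 1/(4B)\quad\text{if }t=2.\tag{9}$$
Second,
$$\theta=\frac{4gD}{d}\Big[\frac9{16}-\frac\delta{16}\cdot\frac1D\sum_{k=1}^D\frac\tau{\sigma_k}\Big].\tag{10}$$

Under hypothesis $\pm$, set $\sigma_k=\pm sx_k$, with the $x_k$ drawn independently from $\mu$. Each family of signs is either identically $1$ or independent and fair, as specified in each case below.

**Lemma 9 (Reduction).** *Suppose $r=0$ or $D\ge2^{13}$. If the laws of the data under the two hypotheses are within $1/2$ in total variation, then $R\ge c\,(gD/d)^2\min(1,B^2\tau^2)$.*

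*Proof.* The variables $\tau/(sx_k)$ lie in $[-1,1]$ and have mean at least $1/16$. Their average is at least $1/32$ with probability at least $7/8$, by Chebyshev's inequality, and surely so if $r=0$.

Given an estimator, guess the hypothesis by comparing it with the constant term of (10). Under one of the hypotheses this guess is wrong with probability at least $1/4$. So with probability at least $1/8$, the error is at least $(4gD/d)\delta/512$. □

**Lemma 10 (One block).** *Suppose that, given $\sigma$ and signs $(\epsilon_l)$ independent of $\sigma$, draws $Y_l$ are independent with densities $1+\epsilon_l\psi_l(\sigma,Y_l)$ relative to fixed laws. Suppose each $\psi_l$ is affine in $\sigma$ and bounded by $2s$. Let $P_\pm$ be the joint law of the draws when $\sigma=\pm sx$ and $x\sim\mu$. Then*
$${\rm TV}(P_+,P_-)^2\le\sum_{|I|>2r}\Big(\mathbb E\prod_{l\in I}\epsilon_l\Big)^2(2s)^{2|I|}.$$

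*Proof.* The difference of the two densities is $\sum_I(\mathbb E\prod_{l\in I}\epsilon_l)\Delta_I$, where
$$\Delta_I:=\mathbb E_\mu\Big[\prod_{l\in I}\psi_l(sx,Y_l)-\prod_{l\in I}\psi_l(-sx,Y_l)\Big].$$
The bracket is an odd polynomial in $x$ of degree at most $|I|$, so $\Delta_I=0$ for $|I|\le2r$. In general $|\Delta_I|\le2(2s)^{|I|}$. Each $\psi_l$ is centered under its reference law, so the $\Delta_I$ are orthogonal. Bound the $L^1$ norm by the $L^2$ norm. □

Let $H^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive on products, and ${\rm TV}^2\le H^2\le2\,{\rm TV}$. Two signs with means $\pm y$ have $H^2\le2y^2$.

**Lemma 11 (A shared sign).** *For any laws $P_\pm$ and $Q_\pm$, put $\mathcal M_\pm:=\frac12(P_+\otimes Q_\pm+P_-\otimes Q_\mp)$. Then*
$$H^2(\mathcal M_+,\mathcal M_-)\le2H^2(P_+,P_-)\,H^2(Q_+,Q_-).$$

*Proof.* Write $P_\pm=(1\pm f)\bar P$ and $Q_\pm=(1\pm f')\bar Q$. Then $\mathcal M_\pm=(1\pm ff')\,\bar P\otimes\bar Q$. Now use $y^2\le2-2\sqrt{1-y^2}\le2y^2$ for $|y|\le1$. □

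Fix an absolute constant $c_0>0$ so small that, for every $r\ge0$,
$$\Big(\sum_{l\ge r+1}\frac{(256c_0(r+1))^l}{l!}\Big)^{1/2}\le2^{-18(r+1)}.\tag{11}$$
This is possible because each term is at most $(256ec_0)^l$. In Cases 1 and 2 we take $D:=\lfloor(d_0-1)/4\rfloor\ge d_0/8$.

*Case 1 (the term $1/(m\ell)$).* Take $g=g'=1$, $\chi=0$ and $u=1$, with a fair sign $u'$ in each block. If $D<2^{13}$, let $r=0$. Otherwise let $r$ be the least odd integer that is at least $2\ell$. Then $r+1\le5\ell\le5m$. Put $s^2:=c_0(r+1)/m$, so that
$$c/(m\ell)\le\tau^2\le1/m.$$

Let $P_\pm$ be the law of a block's $4m$ calibration draws when $u'\sigma=\pm sx$. Apply Lemma 10 with all $\epsilon_l=1$ and with $\sigma=0$ as the reference law. There are at most $(4m)^l/l!$ subsets of size $l$, so (11) gives ${\rm TV}(P_+,P_-)\le2^{-18(r+1)}$. This distance is zero if $r\ge2m$.

Condition on the blocks and the values of $t$ in the main sample. Their law does not depend on the parameters. Let $n_k$ count the main draws in block $k$ with $t=1$. By (9), their signs have mean $u'\tau/8$, and the other main draws are uninformative. Lemma 11 applies in each block, so the two data laws satisfy
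$$H^2\le\sum_k4\,{\rm TV}(P_+,P_-)\min(2,2n_k\tau^2)\le8\,{\rm TV}(P_+,P_-)\min(D,n/m).$$
This is at most $1/4$ in each of the three possible situations:

- If $D<2^{13}$, it is at most $8\cdot2^{-18}\cdot2^{13}$.
- If $D\ge2^{13}$ and $\ell=m$, it is zero.
- Otherwise $\min(D,n/m)\le e^\ell\le e^r$.

Since $D/d\ge1/(8L)$, Lemma 9 gives $R\ge c\min\{1,B^2/(m\ell)\}$.

*Case 2 (the term $\sqrt{dK}/(N\log^{3/2}d_0)$).* If $D<2^{13}$, let $r=0$. Otherwise let $r$ be the least odd integer that is at least $\log d_0$. Put $s^4:=c_0(r+1)dK/N^2$. The hypothesis of Theorem 3 ensures $s\le1/2$, and
$$\tau^2\ge\frac{c\sqrt{dK}}{N\log^{3/2}d_0}.$$

- If $K<d$, take $g=\lfloor d/(4D)\rfloor\le2d/K$, $g'=1$, $\chi=0$, $u'=1$ and fair signs $u_i$. The reference means are $0$ for $t=1$ and $2\alpha/B$ for $t=2$. In these two cases $|\psi_l|$ is at most $s$ and $4\delta/B\le2\tau$, respectively.
- If $K\ge d$, take $g=1$, $g'=\lfloor(K-1)/(4D)\rfloor\ge K/(2d)$, $\chi=1$, $u=1$ and fair signs $u'_{i'}$. Condition on the indices $i'$ of the calibration draws. The reference law sets the mean for $t=1$ to zero, and $|\psi_l|\le s+3\tau/2$.

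In both designs $4gD\ge d/2$, and by (9) the law of the main sample is fixed.

Lemma 10 applies with $\epsilon_l$ equal to the fair sign attached to draw $l$. A subset contributes only if it splits into pairs of draws that share the index of that sign. The expected number $\Pi$ of such pairs is $g\binom{4m}2$ in the first design and $\binom{4m}2/g'$ in the second. In both, $\Pi\le16N^2/(dK)$.

Disjoint pairs share indices independently. So the expected number of contributing subsets of size $2l$ is at most $\Pi^l/l!$. By Jensen's inequality and (11), each block has total variation at most $2^{-18(r+1)}$. The total is at most $D\,2^{-18(r+1)}\le1/2$, and Lemma 9 applies.

*Case 3 (the terms $1/n$ and $\sqrt{K/(nN)}$).* Take $D=1$, $r=0$, $g=\lfloor d/4\rfloor$, $g'=\lfloor(K-1)/4\rfloor$, $\chi=0$, $u=1$ and fair signs $u'_{i'}$.

Condition on which draws fall in the block and on all their pairs $(i',t)$. Let $N_{i'}$ and $n_{i'}$ count the calibration and main draws at $(i',1)$. These counts are independent, with means at most $N/g'$ and $n/g'$. Lemma 11, applied at each $i'$, gives
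$$H^2\le\mathbb E\sum_{i'}2\min(2,2N_{i'}s^2)\cdot2n_{i'}(\tau/8)^2\le\frac{ns^2}{128}\min\Big(1,\frac{Ns^2}{g'}\Big).$$
This is below $1/4$ for $s^2=1/(4n)$. It is also below $1/4$ for $s^2=\frac14\sqrt{g'/(nN)}$, which is admissible in Theorem 3 because $N\ge K$ there. Since $\tau=s/4$ and $g'\ge K/8$, Lemma 9 gives
$$R\ge c\min\{1,B^2/n\}\qquad\text{and}\qquad R\ge c\min\big\{1,B^2\sqrt{K/(nN)}\big\},$$
respectively.

Cases 1 and 3 prove the lower bound of Theorem 2. Cases 2 and 3 prove that of Theorem 3. □
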